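# Entry-Proof Cost Allocations in Newsvendor Games with Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newsvendors who pool inventory must divide their cost before they know who will apply to join next. We call an allocation *entry-proof* if any single entrant with independent demand can be admitted at marginal cost, with every existing share unchanged, and the result lies in the core of the enlarged coalition. We prove that an entry-proof allocation exists whenever the members' demands are independent with finite means. No shape condition such as log-concavity is needed. We characterize these allocations by the concave envelopes of marginal costs, viewed as functions of the holding cost. Under any other allocation, some entrant with two-point demand cannot be admitted stably without raising a member's share. The dual-based allocation is entry-proof when the members' demands are all continuous log-concave or all discrete log-concave, but not in general. On independent Bernoulli demands, the dual-based rule is the only population monotonic rule. For an unlimited sequence of independent entrants, we give a budget-balanced rule under which shares never rise, nobody pays more than her stand-alone cost, and no group in a prescribed hierarchy is subsidized. This rule is not claimed to satisfy all core constraints. When the members' demands are dependent, an entry-proof allocation need not exist.

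**Keywords:** inventory centralization • cooperative games • core • population monotonicity • concave envelope

## 1. Introduction

Consider a purchasing cooperative that has just settled how its members will split the cost of a shared warehouse. A few months later another retailer applies. The simplest offer is to charge the applicant the extra cost it causes and leave the existing agreement alone. No member would pay more, and the books would still balance.

The difficulty is that the applicant changes everyone's outside options. Some members may now prefer to leave with the newcomer and drop the rest. Preventing this may require raising the bills of those who would be dropped, and they will then vote against admission. The cooperative would like to have chosen its original shares so that this cannot happen, but it chose them before it knew the applicant.

Chen et al. (2019) study the growth of such cooperatives through population monotonic allocation schemes (PMASes) of the newsvendor game. For independent demands, they show that the dual-based scheme is a PMAS if all demands are continuous and log-concave, or all discrete and log-concave. They also show that this scheme can fail otherwise. Log-concavity excludes lumpy, bimodal, and heavy-tailed demands. It must also hold for future applicants, about whom the members know least.

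We therefore ask a different question: *can a coalition choose its shares so that no independent entrant can destabilize them?* One vector must then satisfy the core constraints of infinitely many games, which in general are not convex. We show that independence is enough. Our results are as follows.

1. Every coalition with independent demands of finite mean has an entry-proof allocation, for all positive holding and shortage costs (Proposition 2). This is the main result. It extends to fixed ordering costs and to risk pools with different concave distortion risk measures (Appendix B). It fails when members' demands are dependent.

2. Entry-proof allocations are described by one linear inequality for each group of members (Proposition 1). The inequalities remain necessary even if the coalition may set the entrant's price freely and give rebates.

3. The entry-proof allocations fill the core for continuous log-concave demands, and include the dual-based allocation for discrete log-concave demands (Proposition 3). For Bernoulli demands the dual-based allocation is the only one, and population monotonicity alone characterizes the dual-based rule (Proposition 4). These results all assume independence.

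4. A coalition can admit independent players one at a time, indefinitely, without raising any share. It can do so while keeping individual rationality and the no-subsidy constraints of any fixed hierarchy of groups (Proposition 5). Whether all core constraints can be kept indefinitely remains open.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat one entrant and several entrants, respectively. Section 6 describes the limits of the results. Proofs are in the appendices.

## 2. Literature Review

Newsvendor games have nonempty cores for all demands with finite means (Slikker et al. 2001, Müller et al. 2002). Duality supplies an explicit core element (Montrucchio and Scarsini 2007, Chen and Zhang 2009). The games need not be convex even with independent demands (Slikker et al. 2001, Özen et al. 2011). Chen et al. (2019) prove convexity for independent continuous log-concave demands and initiate the study of PMASes, in the sense of Sprumont (1990), for these games.

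Related work treats risk-sharing pools. Chen et al. (2017) and Blier-Wong and Lauzier (2026) give distributional conditions under which particular rules are population monotonic. The latter paper stresses that a rule should not require knowledge of future members, which is also our concern. Anthropelos et al. (2026) analyze one-step expansion with normal losses and entropic risk measures. We do not fix a rule, and we impose no condition on the shapes of the distributions.

In a convex game, every core allocation of a coalition extends to a newcomer at marginal cost. Extension of core elements is studied more generally by Sharkey (1982) and Moulin (1990). The preprint *Keeping the Core* (2026), on freight forwarding, gives a slack condition under which a given allocation extends at marginal cost to a given newcomer. We prove that some allocation meets such conditions for all independent newcomers at once. Zhang et al. (2024) study nonincreasing cost shares under sequential arrival, with a focus on arrival incentives.

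Three ideas from other fields are close to our analysis. First, optimizing over random variables with a given mean produces a concave envelope, as in Aumann and Maschler (1995). Second, for two members, our existence result can be deduced from the comonotonic improvement theorem of Landsberger and Meilijson (1994). That theorem allows arbitrary dependence, and Example 2 shows that existence for three members does not. Third, Corollary 1 resembles the fractional partition inequalities of Madiman and Tetali (2010). Those rest on submodularity, which is unavailable here.

## 3. Problem Formulation

Player $i$ has a nonnegative demand $X_i$ with finite mean, and $X_S=\sum_{i\in S}X_i$. The unit holding and shortage costs are $h,p>0$, scaled so that $h+p=1$. For a random variable $X$ with finite mean, define its *cost curve*

$$L_X(\beta)=\inf_{q\in\mathbb R}E\big[\beta(q-X)^+ +(1-\beta)(X-q)^+\big],\qquad 0\le\beta\le1.$$

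This is the optimal newsvendor cost when the holding cost is $\beta$. It is continuous and concave, and it vanishes at $0$ and $1$. Write $L_S=L_{X_S}$. The newsvendor game is

$$c(S)=L_S(h),\qquad c(\emptyset)=0.$$

For a vector $l$, let $l(B)=\sum_{i\in B}l_i$. An *allocation* for $S$ is a vector with $l(S)=c(S)$. It is in the *core* if $l(B)\le c(B)$ for all $B\subseteq S$. Equivalently, $l(B)\ge c(S)-c(S\setminus B)$ for all $B\subseteq S$. A group that violates the latter inequality is *subsidized*: the others would gain by dropping it.

A PMAS specifies an allocation for every coalition so that no share rises when the coalition is enlarged. The *dual-based allocation* is $l_i=E[(X_i-EX_i)\pi]$. Here $\pi$ equals $1$ when $X_S$ exceeds the optimal order quantity and $0$ when $X_S$ is below it. On a tie, $\pi$ is the constant that makes $E\pi=h$.

An *entrant* to $S$ is an additional player $0$ whose demand is independent of $(X_i)_{i\in S}$. It may be of any size, and it may be another cooperative joining as one member.

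**Definition 1.** An allocation $l$ for $S$ is *entry-proof* if, for every entrant, the vector $\big(l,\;c(S\cup\{0\})-c(S)\big)$ lies in the core of $S\cup\{0\}$.

By separating the coalitions that contain the entrant from those that do not, we see that $l$ is entry-proof exactly when, for every entrant,

$$l(B)\ge c(T)-c(T\setminus B)\quad\text{for all }B\subseteq S\text{ and }T\in\{S,\,S\cup\{0\}\}.\tag{1}$$

## 4. A Single Entrant

We first determine how large an entrant can make the right side of (1). The *concave envelope* of a function on $[0,1]$ is its least concave majorant.

**Lemma 1.** *Let $X$ and $Y$ have finite means, and let $M$ be the concave envelope of $L_X-L_Y$. For $0<\beta<1$,*

$$\sup_Z\{L_{X+Z}(\beta)-L_{Y+Z}(\beta)\}=M(\beta),$$

*where $Z$ ranges over random variables with finite mean that are independent of $(X,Y)$. The supremum is unchanged if $Z$ must be nonnegative and take at most two values.*

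The reason is that an entrant acts on the members like a random holding cost with the same mean. For $B\subseteq S$, define

$$D_{B,S}=L_S-L_{S\setminus B},\qquad M_{B,S}=\text{the concave envelope of }D_{B,S}.$$

Thus $D_{B,S}(h)$ is the current marginal cost of $B$, and $M_{B,S}(h)$ is its worst-case marginal cost after entry.

**Proposition 1.** *Let $l$ be an allocation for $S$, whose members' demands may be dependent. The following are equivalent.*

(i) *$l$ is entry-proof.*

(ii) *For every entrant whose demand takes at most two values, the core of $S\cup\{0\}$ contains a vector $y$ with $y_i\le l_i$ for all $i\in S$.*

(iii) *$l(B)\ge M_{B,S}(h)$ for all $B\subseteq S$.*

Marginal-cost pricing is therefore no restriction. If an allocation fails Definition 1, then for some entrant no renegotiation can restore stability without hurting a member. This can happen to the dual-based allocation.

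**Example 1.** Take the first two players of Example 2 in Chen et al. (2019). Demand $X_1$ is uniform on $\{0,1\}$, demand $X_2$ is uniform on $\{0,2\}$, they are independent, and $h=0.4$. Let $S=\{1,2\}$. The curves in Table 1 vanish at $0$ and $1$ and are linear between consecutive multiples of $1/4$.

**Table 1.** Cost Curves in Example 1

| $\beta$ | $0.25$ | $0.4$ | $0.5$ | $0.75$ |
|---|---|---|---|---|
| $L_{\{1\}}$ | 0.125 | 0.2 | 0.25 | 0.125 |
| $L_{\{2\}}$ | 0.25 | 0.4 | 0.5 | 0.25 |
| $L_S$ | 0.375 | 0.45 | 0.5 | 0.375 |
| $D_{\{1\},S}$ | 0.125 | 0.05 | 0 | 0.125 |
| $M_{\{1\},S}$ | 0.125 | 0.125 | 0.125 | 0.125 |
| $D_{\{2\},S}=M_{\{2\},S}$ | 0.25 | 0.25 | 0.25 | 0.25 |

The core is $0.05\le l_1\le0.2$, and the entry-proof allocations are $0.125\le l_1\le 0.2$. The dual-based allocation has $l_1=0.05$.

Suppose an entrant has demand $2$ with probability $0.3$ and $0$ otherwise. Then $c(\{0,2\})=0.46$ and $c(\{0,1,2\})=0.585$. Every core allocation of the enlarged coalition charges player 1 at least $0.125$, so she would veto the admission if she had been paying her dual-based share.

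Different groups have different worst entrants, so the bounds in (iii) might together demand more than $c(S)$. Our main result says that under independence they never do.

**Proposition 2.** *If the demands $(X_i)_{i\in S}$ are independent with finite means, then $S$ has an entry-proof allocation for every $h\in(0,1)$.*

The proof treats all holding costs at once. We consider the value of $\beta$ at which the bounds in (iii) overshoot the total cost the most. A concave envelope is linear wherever it lies strictly above its function, whereas the total cost is concave. The largest overshoot therefore occurs where the envelope of some relevant group touches that group's actual marginal cost. At such a point the group can be split off, and induction applies to the remaining players.

**Remark 1.** Apply Proposition 2 to $S=N\setminus\{j\}$. It shows that in any newsvendor game $(N,c)$ with independent demands, the least that player $j$ pays in the core is exactly her marginal cost $c(N)-c(N\setminus\{j\})$.

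Proposition 2 can also be stated as an inequality. A *fractional partition* of $S$ is a family of weights $\lambda_B\ge0$, indexed by the nonempty sets $B\subseteq S$, with $\sum_{B\ni i}\lambda_B=1$ for each $i\in S$.

**Corollary 1.** *Let $(X_i)_{i\in S}$ be independent and let $\lambda$ be a fractional partition of $S$. For each $B$, let $Z_B$ have finite mean and be independent of $(X_i)_{i\in S}$. Then*

$$\sum_B\lambda_B\big[L_{X_S+Z_B}(h)-L_{X_{S\setminus B}+Z_B}(h)\big]\le c(S).$$

With all $Z_B=0$, this is the known nonemptiness of the core. The new feature is that each group may face its own background demand.

We next locate the entry-proof allocations for the demand classes of Chen et al. (2019). A continuous demand is log-concave if its density is. An integer-valued demand is log-concave if its support is an interval of integers and its probabilities satisfy $f_k^2\ge f_{k-1}f_{k+1}$.

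**Proposition 3.** *Suppose the demands in $S$ are independent.*

(a) *If all are continuous and log-concave, every core allocation is entry-proof.*

(b) *If all are discrete and log-concave, the dual-based allocation is entry-proof.*

In both parts the entrant's distribution is unrestricted. The freedom in part (a) can vanish completely for discrete demands. An *allocation rule* assigns an allocation to each finite coalition as a function of its members' identities and demand distributions. It is *population monotonic* if adding a player never raises a share.

**Proposition 4.** *If the demands in $S$ are independent Bernoulli variables, with possibly different parameters, the dual-based allocation is the only entry-proof allocation. On the domain of all such coalitions, the dual-based rule is the only population monotonic rule.*

## 5. Several Entrants

Shares cannot always stay frozen through two admissions. Take three independent fair Bernoulli demands and $h=1/2$. Coalitions of sizes one, two, and three cost $1/4$, $1/4$, and $3/8$. The only core allocation for all three is $(1/8,1/8,1/8)$, so the founder's share must fall. We therefore allow rebates.

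A *hierarchy* is a family $\mathcal G$ of sets of potential players that contains all singletons and in which any two sets are nested or disjoint. Stores, chains, and regional associations of chains form an example.

**Proposition 5.** *Fix a hierarchy $\mathcal G$. Let players $1,2,\ldots$ with independent demands of finite mean arrive in turn, and let $S_t=\{1,\ldots,t\}$. There are allocations $l^t$ for $S_t$, each computed without information about later arrivals, such that for all $t$ and $i\in S_t$:*

(a) *$l_i^{t+1}\le l_i^t$;*

(b) *$0\le l_i^t\le c(\{i\})$;*

(c) *$l^t(G\cap S_t)\ge c(S_t)-c(S_t\setminus G)$ for every $G\in\mathcal G$.*

The rule charges each newcomer her worst-case marginal cost. The resulting surplus is rebated in any order, provided no group in $\mathcal G$ falls below its own worst-case marginal cost. Proposition 2 guarantees that the whole surplus can be returned.

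For four players, Corollary 1 gives population monotonicity in the full sense.

**Corollary 2.** *Every four-player newsvendor game with independent demands of finite mean has a PMAS.*

Dependence is thus essential in the four-player game without a PMAS constructed by Chen et al. (2019).

## 6. Limits and Open Problems

**Dependent Demands.** Independence among the members cannot be dropped from Proposition 2, even though the entrant is independent of them all.

**Example 2.** In Example 1, replace player 2 by two players who each have demand $X_2/2$. The total cost is still $0.45$. Removing either of these players leaves a cost of $0.25$, so each pays at least $0.2$ in the core. Player 1 then pays at most $0.05$. The entrant of Example 1 still forces her to pay at least $0.125$. Hence no allocation is entry-proof, and the conclusion of Proposition 5 fails as well.

It would be useful to know which forms of dependence preserve existence.

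**The Full Core Along a Sequence.** Proposition 2 enforces every core constraint through one admission. Proposition 5 enforces a hierarchy of constraints through any number of admissions. We have not proved that both can be achieved together. By Proposition 1, a rule that did so without knowing future entrants would have to select an entry-proof allocation at every step.

**Computation.** Proposition 1 reduces the problem to a finite linear program, but that program has exponentially many constraints. We know neither a closed form for a solution in general nor an efficient algorithm.

## Appendix A

We use the standard identities

$$L_X(\beta)=\inf_q\{E(X-q)^++\beta(q-EX)\}=\int_{1-\beta}^1\big(F_X^{-1}(u)-EX\big)\,du=\max_\pi E[(X-EX)\pi].\tag{A.1}$$

The maximum is over random variables $\pi\in[0,1]$ with $E\pi=\beta$. Call $\pi$ a *threshold weight* for $X$ if, for some $q$, it equals $1$ on $\{X>q\}$ and $0$ on $\{X<q\}$. Every threshold weight with mean $\beta$ attains the maximum, because it gives equality in $(X-q)\pi\le(X-q)^+$.

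We also use elementary properties of the concave envelope $M$ of a continuous function $D$ on $[0,1]$. It is continuous, agrees with $D$ at both endpoints, and is affine near every point where $M>D$. Moreover, $M(\beta)$ is the maximum of $E[D(H)]$ over random variables $H\in[0,1]$ with mean $\beta$ and at most two values.

### Proof of Lemma 1

We first show that, for $Z$ independent of $X$,

$$L_{X+Z}(\beta)=\max_H E\big[L_X(H)+(Z-EZ)H\big],\tag{A.2}$$

where $H\in[0,1]$ has mean $\beta$ and any joint distribution with $Z$.

Given $(H,Z)$, take $U$ uniform on $(0,1)$ and independent of $(H,Z)$. Then $F_X^{-1}(U)+Z$ has the law of $X+Z$. The weight $1_{\{U>1-H\}}$ has mean $\beta$, and substituting it in (A.1) proves "$\ge$".

Conversely, let $\pi$ attain $L_{X+Z}(\beta)$ and put $H=E[\pi\mid Z]$. By independence, almost surely for all rational $q$,

$$E[(X-EX)\pi\mid Z]\le E(X-q)^++(q-EX)H.$$

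The infimum of the right side over $q$ is $L_X(H)$. Since $E[(Z-EZ)\pi]=E[(Z-EZ)H]$, this proves (A.2).

Now put $D=L_X-L_Y$. Take $H$ optimal in (A.2) for $X$, and use the same $H$ for $Y$. By Jensen's inequality,

$$L_{X+Z}(\beta)-L_{Y+Z}(\beta)\le E[D(H)]\le E[M(H)]\le M(\beta).$$

For the reverse bound, fix $0<u<\beta<v<1$, and let $H^*\in\{u,v\}$ have mean $\beta$. Let $s(u)\ge s(v)$ be supergradients of $L_Y$ at $u$ and $v$. Take $H^*$ independent of $(X,Y)$ and set $Z=s(u)-s(H^*)$. This variable is nonnegative and has at most two values. For any $H$ with mean $\beta$, coupled with $(H^*,Z)$, concavity gives

$$E[L_Y(H)+ZH]-E[L_Y(H^*)+ZH^*]\le E[(s(H^*)+Z)(H-H^*)]=s(u)E[H-H^*]=0.$$

Thus $H^*$ is optimal in (A.2) for $Y$. It is feasible for $X$, so

$$L_{X+Z}(\beta)-L_{Y+Z}(\beta)\ge E[D(H^*)].$$

The choice $Z=0$ gives $D(\beta)$. By continuity of $D$, these lower bounds have supremum $M(\beta)$. □

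### Proof of Proposition 1

Clearly (i) implies (ii). Assume (ii), and let $T=S\cup\{0\}$. For every $B\subseteq S$,

$$l(B)\ge y(B)\ge c(T)-c(T\setminus B).$$

Take the supremum over entrants with at most two values. Lemma 1, with $X=X_S$ and $Y=X_{S\setminus B}$, gives (iii). Finally, (iii) implies (1): for $T=S$ because $M_{B,S}\ge D_{B,S}$, and for $T=S\cup\{0\}$ by Lemma 1. □

### Proof of Proposition 2

Independence among the members enters only through the next lemma.

**Lemma 2.** *For independent demands, the following hold on $[0,1]$.*

(a) *If $B\subseteq S\subseteq T$, then $M_{B,T}\le M_{B,S}$.*

(b) *If $A,B\subseteq S$, then $M_{B,S}\le M_{B\cap A,\,S}+M_{B\setminus A,\,S\setminus A}$.*

**Proof of Lemma 2.** Lemma 1 with $Z=X_{T\setminus S}$ gives $D_{B,T}\le M_{B,S}$. The right side is concave, which proves (a). For (b), write

$$D_{B,S}=D_{B\cap A,\,S}+D_{B\setminus A,\,S\setminus(B\cap A)}.$$

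Since $B\setminus A\subseteq S\setminus A\subseteq S\setminus(B\cap A)$, part (a) bounds the last term by $M_{B\setminus A,S\setminus A}$. The right side of (b) is therefore a concave majorant of $D_{B,S}$. □

Let $\Lambda(A)$ be the compact set of fractional partitions of $A$. For nonempty $A\subseteq S$ and $\beta\in[0,1]$, linear programming duality gives

$$\min\{y(A):y\in\mathbb R^A,\ y(B)\ge M_{B,S}(\beta)\ \ \forall B\subseteq A\}=\max_{\lambda\in\Lambda(A)}\sum_B\lambda_BM_{B,S}(\beta).\tag{A.3}$$

We prove the following statement by induction on $|S|$. At $\beta=h$ it gives the proposition, by Proposition 1.

> For every $\beta\in[0,1]$ there is $l\in\mathbb R^S$ with $l(S)=L_S(\beta)$ and $l(B)\ge M_{B,S}(\beta)$ for all $B\subseteq S$.

Since $L_S$ is concave, $M_{S,S}=L_S$. This settles the case $|S|=1$. For $|S|\ge2$, define the continuous function

$$\Phi(\lambda,\beta)=\sum_B\lambda_BM_{B,S}(\beta)-L_S(\beta)\quad\text{on }\Lambda(S)\times[0,1],$$

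and let $\delta$ be its maximum. By (A.3) with $A=S$, it suffices to show that $\delta\le0$.

Suppose $\delta>0$. Among the maximizers, choose $(\lambda,\beta)$ with $\beta$ smallest. Then $0<\beta<1$, because $\Phi$ vanishes when its second argument is $0$ or $1$.

*Step 1: $\lambda_S=0$.* If $\lambda_S=1$, then $\Phi(\lambda,\beta)=0$. If $0<\lambda_S<1$, delete $S$ and divide the other weights by $1-\lambda_S$. This gives a fractional partition with value $\delta/(1-\lambda_S)>\delta$. Both cases are impossible.

*Step 2: some set $A$ with $\lambda_A>0$ has $M_{A,S}(\beta)=D_{A,S}(\beta)$.* Otherwise every $M_{B,S}$ with $\lambda_B>0$ is affine near $\beta$. Since $L_S$ is concave, $\Phi(\lambda,\cdot)$ is then convex on an interval around $\beta$. A convex function with an interior maximum is constant, which contradicts the choice of $\beta$. Fix such a set $A$. It is nonempty, and $A\ne S$ by Step 1.

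*Step 3: for this $A$, the value of (A.3) is $D_{A,S}(\beta)$.* The trivial partition shows that the value is at least $M_{A,S}(\beta)$. If some $\mu\in\Lambda(A)$ gave more, we could remove the weight $\lambda_A$ from $A$ and add $\lambda_A\mu_B$ to each $B\subseteq A$. The result would be a fractional partition of $S$ with value above $\delta$. Hence there is $y\in\mathbb R^A$ with

$$y(A)=L_S(\beta)-L_{S\setminus A}(\beta),\qquad y(B)\ge M_{B,S}(\beta)\quad\forall B\subseteq A.$$

*Step 4: combine the two parts.* The induction hypothesis, applied to $S\setminus A$ at the same $\beta$, gives $z\in\mathbb R^{S\setminus A}$ with

$$z(S\setminus A)=L_{S\setminus A}(\beta),\qquad z(B)\ge M_{B,S\setminus A}(\beta)\quad\forall B\subseteq S\setminus A.$$

Let $l=(y,z)$. Then $l(S)=L_S(\beta)$. By Lemma 2(b), for all $B\subseteq S$,

$$l(B)=y(B\cap A)+z(B\setminus A)\ge M_{B,S}(\beta).$$

Consequently,

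$$\sum_B\lambda_BM_{B,S}(\beta)\le\sum_B\lambda_Bl(B)=l(S)=L_S(\beta).$$

This contradicts $\delta>0$ and completes the induction. □

### Proof of Corollary 1

Let $l$ be entry-proof. By Lemma 1 and Proposition 1, the bracket indexed by $B$ is at most $M_{B,S}(h)\le l(B)$. Multiply by $\lambda_B$ and sum. □

### Proof of Proposition 3

In both the continuous and the discrete case, sums of independent log-concave variables are log-concave.

(a) We use the following result (Lewis and Thompson 1981; see Shaked and Shanthikumar 2007, Section 3.B). If $Y$ has a log-concave density and $W$ is independent of $Y$, then $F_{Y+W}^{-1}-F_Y^{-1}$ is nondecreasing on $(0,1)$.

For $B\ne S$, apply this with $Y=X_{S\setminus B}$ and $W=X_B$. The integral in (A.1) shows that $D_{B,S}$ is concave. So is $D_{S,S}=L_S$. Thus $M_{B,S}=D_{B,S}$ for all $B$, and Proposition 1(iii) describes the core.

(b) By Efron's (1965) theorem, in the discrete form used by Chen et al. (2019, Lemma 3), $m_i(s)=E[X_i\mid X_S=s]$ is nondecreasing on the support of $X_S$. Let $\pi_\beta$ be the threshold weight for $X_S$ that has mean $\beta$ and is a function of $X_S$. It is also a threshold weight for $m_i(X_S)$. Hence

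$$e_i(\beta):=E[(X_i-EX_i)\pi_\beta]=L_{m_i(X_S)}(\beta)$$

is concave in $\beta$. By (A.1),

$$\sum_{i\in B}e_i(\beta)=L_S(\beta)-E[(X_{S\setminus B}-EX_{S\setminus B})\pi_\beta]\ge D_{B,S}(\beta).$$

The left side is concave, so it dominates $M_{B,S}$. The dual-based allocation is $(e_i(h))_{i\in S}$, and Proposition 1 applies. □

### Proof of Proposition 4

Put $a_k=P(X_S\ge k)$. Choose $k\ge0$ and $\theta\in[0,1]$ with $h=\theta a_k+(1-\theta)a_{k+1}$. Let the entrant have Bernoulli demand with parameter $\theta$, and let $T=S\cup\{0\}$. Then $\pi=1_{\{X_T\ge k+1\}}$ has mean $h$. Define $e_i=E[(X_i-EX_i)\pi]$ for $i\in T$, so that $e(T)=c(T)$.

For each $j\in T$,

$$E\big[\pi\mid (X_i)_{i\ne j}\big]=1_{\{X_{T\setminus\{j\}}>k\}}+(EX_j)\,1_{\{X_{T\setminus\{j\}}=k\}}.$$

This is a threshold weight with mean $h$ that is constant on ties. It is therefore the weight defining the dual-based allocation of $T\setminus\{j\}$. Taking $j=0$ shows that $(e_i)_{i\in S}$ is the dual-based allocation of $S$. For general $j$ we obtain

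$$c(T)-c(T\setminus\{j\})=e_j.$$

Every core allocation of $T$ is thus at least $e$ in each coordinate and has the same sum, so it equals $e$. By Definition 1, any entry-proof allocation for $S$ must be $(e_i)_{i\in S}$. One exists by Proposition 2.

A population monotonic rule selects a core allocation for $T$, because the members of any $B\subseteq T$ pay no more in $T$ than in $B$. It therefore selects $e$. Its allocation for $S$ is at least $(e_i)_{i\in S}$ and has the same sum, so the two coincide. Conversely, the dual-based rule is population monotonic for independent discrete log-concave demands (Chen et al. 2019, Proposition 3), which include Bernoulli demands. □

### Proof of Proposition 5

We maintain the invariant

$$l^t(G\cap S_t)\ge M_{G\cap S_t,\,S_t}(h)\quad\text{for all }G\in\mathcal G.\tag{A.4}$$

It holds for $l^1_1=c(\{1\})$. Suppose it holds at $t$. Write $S=S_t$, $j=t+1$, and $T=S_{t+1}$, and start from

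$$y=\big(l^t,\;M_{\{j\},T}(h)\big).$$

By Lemma 2(b), applied in $T$ with $A=\{j\}$, the vector $y$ satisfies (A.4) for $T$. Also $y(T)\ge c(S)+D_{\{j\},T}(h)=c(T)$.

Visit the members of $S$ in any order. Lower each share until either $y(T)=c(T)$, in which case stop, or a constraint of (A.4) containing that member is tight. A tight constraint stays tight, and the constraint for $\{j\}$ is tight from the outset.

Suppose $y(T)>c(T)$ after all visits. Then every player belongs to a tight set $G\cap T$. Since these sets are nested or disjoint, the maximal ones form a partition $B_1,\ldots,B_r$ of $T$. Let $l^*$ be an entry-proof allocation for $T$, which exists by Proposition 2. Then

$$y(T)=\sum_kM_{B_k,T}(h)\le\sum_k l^*(B_k)=c(T),$$

a contradiction. Hence $l^{t+1}=y$ is an allocation satisfying (a) and (A.4).

Condition (A.4) implies (c). It also implies $l_i^t\ge0$, because each envelope is concave and vanishes at the endpoints. Finally, Lemma 2(a) gives $l_i^t\le M_{\{i\},S_i}(h)\le M_{\{i\},\{i\}}(h)=c(\{i\})$. □

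### Proof of Corollary 2

Norde and Reijnierse (2002) describe the four-player games that have a PMAS by sixty inequalities. In cost form, these require that every subgame have a nonempty core and that, for every labeling $i,j,k,m$ of the players,

$$c(ijk)+c(jkm)\le c(ij)+c(jk)+c(km),$$
$$c(ijk)+c(ijkm)\le c(ij)+c(jk)+c(ikm).$$

Here we omit set braces. The cores are nonempty by Proposition 2. The two inequalities can be rewritten as

$$[c(ijk)-c(ij)]+[c(jkm)-c(km)]\le c(jk),$$
$$[c(ijk)-c(jk)]+[c(ijkm)-c(ikm)]\le c(ij).$$

Both are instances of Corollary 1 for the partition into singletons. For the first, take $S=\{j,k\}$, $Z_{\{k\}}=X_i$, and $Z_{\{j\}}=X_m$. For the second, take $S=\{i,j\}$, $Z_{\{i\}}=X_k$, and $Z_{\{j\}}=X_k+X_m$. □

## Appendix B

Definition 1 and criterion (1) apply to any cost function. We extend Proposition 2 to two other models.

With a fixed ordering cost $K>0$, a coalition may choose not to order, and its cost is $c_K(S)=\min\{pEX_S,\;K+c(S)\}$.

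**Proposition 6.** *With independent nonnegative demands of finite mean, every coalition has an entry-proof allocation for $c_K$.*

**Proof of Proposition 6.** Let $v(A)=pEX_A-c(A)$, so that $c_K(A)=pEX_A-(v(A)-K)^+$. Since $c$ is subadditive and $c(\{i\})\le pEX_i$, the function $v$ is nondecreasing.

Take $l$ entry-proof for $c$, and put $s_i=pEX_i-l_i\ge0$. Then $s(S)=v(S)$, and (1) reads $s(B)\le v(T)-v(T\setminus B)$. Choose $\gamma\in[0,1]$ with $\gamma v(S)=(v(S)-K)^+$. For $B$ and $T$ as in (1),

$$\gamma s(B)\le\min\{v(T)-v(T\setminus B),\,(v(T)-K)^+\}=(v(T)-K)^+-(v(T\setminus B)-K)^+.$$

Hence the shares $pEX_i-\gamma s_i$ sum to $c_K(S)$ and satisfy (1) for $c_K$. □

Next consider a risk pool. Player $i$ has a bounded nonnegative loss $X_i$ and a continuous, nondecreasing, concave distortion $g_i$ with $g_i(0)=0$ and $g_i(1)=1$. Efficient risk sharing gives a nonempty coalition $A$ the cost

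$$\rho(A)=\int_0^\infty g_A\big(P(X_A>x)\big)\,dx,\qquad g_A=\min_{i\in A}g_i$$

(see, e.g., Blier-Wong and Lauzier 2026). An entrant brings an independent loss and a distortion of its own, both of this type and both unknown in advance.

**Proposition 7.** *If the members' losses are independent, every such pool has an entry-proof allocation for $\rho$.*

**Proof of Proposition 7.** Subtracting an additive game does not affect the claim, so we work with $\bar\rho(A)=\rho(A)-EX_A$.

Let $\kappa(t,\beta)=\min\{t,\beta\}-t\beta$. Every continuous concave $f$ on $[0,1]$ that vanishes at both endpoints satisfies $f(t)=\int\kappa(t,\beta)\,\nu_f(d\beta)$, where $\nu_f=-f''$ is a nonnegative measure on $(0,1)$. Let $\mu_A$ be this measure for $f(t)=g_A(t)-t$. We also have $L_A(\beta)=\int_0^\infty\kappa(P(X_A>x),\beta)\,dx$. Tonelli's theorem and the symmetry of $\kappa$ give

$$\bar\rho(A)=\int L_A\,d\mu_A,\qquad \int f\,d\mu_A=\int\big(g_A(t)-t\big)\,\nu_f(dt).$$

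In particular, $\int f\,d\mu_A$ does not increase when $A$ grows. For $B$ and $T$ as in (1), this fact and Lemma 1 yield

$$\bar\rho(T)-\bar\rho(T\setminus B)\le\int(L_T-L_{T\setminus B})\,d\mu_T\le\int M_{B,S}\,d\mu_T\le\int M_{B,S}\,d\mu_S=:w(B).$$

These quantities are finite because $M_{B,S}\le L_B$ and the losses are bounded.

The proof of Proposition 2 shows that $\sum_B\lambda_BM_{B,S}\le L_S$ on $[0,1]$ for every $\lambda\in\Lambda(S)$. Integrating against $\mu_S$ gives $\sum_B\lambda_Bw(B)\le\bar\rho(S)=w(S)$. By the duality used in (A.3), there is a vector $l$ with $l(S)=\bar\rho(S)$ and $l(B)\ge w(B)$ for all $B\subseteq S$. This vector satisfies (1) for $\bar\rho$. □
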